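# A Short Proof of the Price of Stability of Charging Your Friends

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shareable goods game with access costs, each node of an undirected network buys a good or rents it from an owner within $k$ hops. Owning is as good as renting once the owner has $\xi$ renters. Shin, Lee, Eswaran, and Procaccia proved that the worst-case price of stability of this game, in pure strategies, is $\Theta(\max(1,\xi/k))$, and that it equals $1$ if $\xi\le\max(2\lfloor k/2\rfloor+1,2)$. Their proof repairs a social optimum, one owner at a time, until it is an equilibrium. We give a simpler proof that writes the equilibrium down directly, using one spanning forest and one maximal independent set. A single inequality then gives both upper bounds, and it extends the range with a socially optimal equilibrium to $\xi\le k+1$.

## 1 Introduction

When a good can be borrowed from friends, the best-connected people have the least reason to buy it, although their purchases would serve the most users. As a result, even the best equilibrium may contain far too many buyers. Shin et al. [2017] showed that rental fees limit this waste. Their main theorem (Theorem 3 in their paper) bounds the price of stability in terms of the sharing radius $k$ and the number $\xi$ of renters that makes owning worthwhile, independently of the size of the network.

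Their proof, the only one we know of, analyzes a process. Starting from a social optimum, it removes an unstable owner, moves that owner's renters to other owners where possible, appoints new owners among the rest, and repeats. An invariant shows that the process stops. The new owners are then counted by packing balls into groups of renters, which change as the process runs.

We show that the process is unnecessary. An owner with $\xi$ renters is stable whatever the other nodes do, and the target bound is generous enough to pay for replacing *all* the remaining owners. We therefore discard them together, stable or not, and serve the uncovered nodes with one maximal independent set.

The contributions of this note are the following:

- *A direct construction:* We prove the main theorem of Shin et al. in full, with no sequence of deviations, no reassignment of renters, no invariant, and no termination argument.
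- *One inequality for all cases:* A walk around a tree gives both the asymptotic upper bound and the existence of optimal equilibria for $\xi\le k+1$. This range contains the two cases treated separately by Shin et al., and it is larger for odd $k\ge3$.

Section 2 recalls the games, and Section 3 contains the proof. Section 4 credits earlier work, and Section 5 concludes. Appendix A derives the other efficiency bounds of Shin et al. from the same inequality. No outside result is assumed.

## 2 The Models

Both games are due to Shin et al. [2017]. The players are the $n$ nodes of a finite undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, and all strategies are pure. A good has price $p>0$ and gives benefit $b>p$ to each node that can access it. A node that buys the good is an *owner*, and its good can be shared within distance $k$, where $k\ge1$ is an integer.

A set of nodes is *$k$-dominating* if every node is within distance $k$ of it. It is *$k$-independent* if any two of its members are at distance at least $k+1$. All distances are measured in $\mathcal G$.

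### 2.1 Shareable Goods Game (SGG)

Here borrowing is free, and each node only chooses whether to buy. An owner has utility $b-p$. Any other node has utility $b$ if there is an owner within distance $k$, and $0$ otherwise.

### 2.2 Shareable Goods Game with Access Costs (SGG-AC)

Here borrowing has a cost $a$, with $0<a<p$, which is paid to the owner. Each node $i$ names a node $s_i$ within distance $k$, and naming itself means buying. The other nodes that name $i$ are its *followers*, and they form the set $\mathcal F_i$. Table 1 gives the utilities.

**Table 1: Utility of node $i$ in an SGG-AC.**

| role | condition | utility |
|---|---|---|
| owner | $s_i=i$ | $b-p+a\lvert\mathcal F_i\rvert$ |
| renter | $s_i\ne i$ and $s_i$ is an owner | $b-a$ |
| without access | $s_i$ is not an owner | $0$ |

The *follower threshold* is $\xi=\lceil p/a\rceil-1\ge1$. Thus $b-p+a|\mathcal F_i|\ge b-a$ exactly when $|\mathcal F_i|\ge\xi$.

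## 3 Analysis of Equilibria

We first describe the equilibria in terms of the graph, and then bound the cost of the best one.

### 3.1 Definition and Description of Equilibria

**Definition 1 (Nash Equilibrium).** A strategy profile is a *Nash equilibrium (NE)* if no node gains by changing only its own strategy.

In an SGG-AC, call an owner *rich* if it has at least $\xi$ followers, and *isolated* if no other owner is within distance $k$ of it.

**Claim 1.** *A profile of an SGG-AC is an NE if and only if every node owns or rents, and every owner is rich or isolated.*

*Proof.* A node without access gains by buying, so suppose that every node owns or rents. Then a renter has no followers. It would get $b-p<b-a$ by buying and at most $b-a$ by naming another node, so it cannot gain. An owner can gain only by renting. This is possible exactly when it is not isolated, and it is then profitable exactly when it is not rich. ∎

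### 3.2 Social Inefficiency in Equilibria

The *social cost* of a profile in which all nodes have access is $p$ times the number of owners. In either game, its minimum is $p\gamma$, where $\gamma$ is the size of a smallest $k$-dominating set.

**Definition 2 (Prices of Stability and Anarchy).** The *price of stability* $\mathsf{PoS}$ is the smallest number of owners in an NE, divided by $\gamma$. The *price of anarchy* $\mathsf{PoA}$ is the largest number of owners in an NE, divided by $\gamma$.

Both ratios are at least $1$, so we write $\Theta(\max(1,\xi/k))$ for the bound that Shin et al. state as $\Theta(\xi/k)$.

**Theorem 1 (PoS in SGG-AC).** *Let $k,\xi\ge1$ be integers. On every graph, the SGG-AC has an NE, and*

$$\mathsf{PoS}\le\max\left(1,\left\lfloor\frac{2(\xi-1)}{k+1}\right\rfloor\right).\tag{1}$$

*On some tree, $\mathsf{PoS}\ge\xi/(2k)$. Hence the worst case over all graphs is $\Theta(\max(1,\xi/k))$. Moreover, $\mathsf{PoS}=1$ if $\xi\le k+1$, and in particular if $\xi\le\max(2\lfloor k/2\rfloor+1,2)$.*

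*Proof.* We begin with the upper bound. Take a smallest $k$-dominating set, and let every node outside it choose as its parent a neighbor one step closer to it. This partitions $\mathcal V$ into $\gamma$ rooted trees of depth at most $k$. Call a tree *large* if it has at least $\xi$ edges, and *small* otherwise. Let

- $R$ be the set of roots of the large trees, and
- $I$ be an inclusion-maximal $k$-independent set among the nodes at distance more than $k$ from every node of $R$.

Make $R\cup I$ the set of owners. Every node of a large tree is within distance $k$ of $R$, so the root is the only owner in that tree. Let the rest of the tree rent from the root. Let each remaining non-owner rent from any owner within distance $k$, which exists by the maximality of $I$. The owners in $R$ are rich and those in $I$ are isolated, so this profile is an NE.

It remains to count the owners in the small trees, all of which belong to $I$.

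**Claim 2.** *If a tree in $\mathcal G$ with $e$ edges contains $t\ge2$ nodes of a $k$-independent set, then $t(k+1)\le2e$.*

*Proof.* A depth-first traversal of the tree is a closed walk of length $2e$. View it cyclically, and cut it at one visit to each of the $t$ nodes. Each of the $t$ pieces joins two different members of the set, and so has length at least $k+1$. ∎

A small tree has at most $\xi-1$ edges. Thus every tree, large or small, contains at most $\max(1,\lfloor2(\xi-1)/(k+1)\rfloor)$ owners. There are $\gamma$ trees, which proves (1). If $\xi\le k+1$, then $2(\xi-1)/(k+1)<2$, so $\mathsf{PoS}=1$.

For the lower bound we use the example of Shin et al. Let $H_m$ consist of two adjacent *centers*, with $m$ paths of $k$ further nodes, called *arms*, hanging from each center. The centers form a $k$-dominating set, so $\gamma\le2$.

Take $m=\lfloor(\xi-1)/k\rfloor$. If both centers were owners in an NE, neither would be isolated, so both would be rich. That requires $2\xi+2$ nodes, whereas $H_m$ has $2mk+2\le2\xi$. Hence some center is not an owner.

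The tip of an arm can be served only from that arm or from its center. So each of the $m$ arms at the non-owning center contains an owner, and one more owner is needed at the other center or in its arms. (For $m=0$, this just says that someone must buy.) Therefore $\mathsf{PoS}\ge(m+1)/2\ge\xi/(2k)$. ∎

**Remark on constants.** The proof of Shin et al. contains the explicit factor $\max(1,\lfloor\xi/(\lfloor k/2\rfloor+1)\rfloor)$. For odd $k$, the bound (1) is at least as good. For even $k$ their factor can be smaller, but their packing count also applies to the NE above. If a small tree has $t\ge2$ owners, give each owner the first $\lfloor k/2\rfloor+1$ nodes, itself included, of the tree path to another owner. These sets are disjoint because $I$ is $k$-independent. The tree has at most $\xi$ nodes, so $t(\lfloor k/2\rfloor+1)\le\xi$.

Claim 2 also yields the other efficiency bounds of Shin et al. (their Theorems 2 and 4), which we include for completeness.

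**Theorem 2 (PoA and PoS in SGG, and PoA in SGG-AC).** *In the worst case over graphs with $n$ nodes, $\mathsf{PoA}$ and $\mathsf{PoS}$ in the SGG are both $\Theta(\max(1,n/k))$, and $\mathsf{PoA}$ in the SGG-AC is $\Theta(\max(1,n/k,n/\xi))$.*

The proof is in Appendix A.

## 4 Related Work

The closest work is that of Shin et al. [2017]. Besides the games and the asymptotic bounds, we take from it the notion of a rich owner, the description of equilibria, the idea of splitting an optimum into connected groups, and the lower-bound examples. What is new here is the one-step construction of the equilibrium, together with the range $\xi\le k+1$. Since our groups never change, their connectivity does not have to be maintained.

Our construction has precedents in domination theory. Keeping part of a minimum dominating set and completing it with a maximal independent set is a standard way to bound the independent domination number, going back at least to Bollobás and Cockayne [1979]. Cho et al. [2021] make such replacements one node at a time, and Brinkmann and Van Overberghe [2026, Theorem 3] also replace many nodes at once. Those arguments concern $k=1$ and require the retained part to be independent. Here the retained part is chosen by the sizes of the trees, and it need not be independent.

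The inequality in Claim 2 is not new either. Firby and Haviland [1997] showed that a $k$-independent set with at least two members in a connected $n$-node graph has size at most $2(n-1)/(k+1)$ for odd $k$, and at most $2n/(k+2)$ for even $k$. The walk in our proof is the tree-doubling argument familiar from the traveling salesman problem [Rosenkrantz et al., 1977].

More broadly, the SGG extends the best-shot game of Hirshleifer [1983] and belongs to the study of public goods on networks [Bramoullé and Kranton, 2007]. Gerke et al. [2024] limit the number of neighbors with whom an owner may share, and Deligkas et al. [2025] bound the prices of stability and anarchy for directed networks with such limits. Those models have no access costs.

## 5 Final Words

The bound on the price of stability rests on the two ways in which an owner can be stable: it has many renters, or it has no other owner nearby. Large trees supply owners of the first kind, a maximal independent set supplies those of the second, and a small tree has room for only a few of the latter. We do not determine the exact worst-case constant, or the largest $\xi$ that guarantees an optimal equilibrium for general $k$.

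## References

[Bollobás and Cockayne, 1979] B. Bollobás and E. J. Cockayne. Graph-theoretic parameters concerning domination, independence, and irredundance. *Journal of Graph Theory*, 3(3):241–249, 1979.

[Bramoullé and Kranton, 2007] Y. Bramoullé and R. Kranton. Public goods in networks. *Journal of Economic Theory*, 135(1):478–494, 2007.

[Brinkmann and Van Overberghe, 2026] G. Brinkmann and S. Van Overberghe. Bounds for the ratio between the independent domination number and the domination number. arXiv:2606.16698, 2026.

[Cho et al., 2021] E.-K. Cho, I. Choi, and B. Park. On independent domination of regular graphs. arXiv:2107.00295, 2021.

[Deligkas et al., 2025] A. Deligkas, G. Gutin, M. Jones, P. R. Neary, and A. Yeo. Public goods games in directed networks with constraints on sharing. arXiv:2511.11475, 2025.

[Firby and Haviland, 1997] P. Firby and J. Haviland. Independence and average distance in graphs. *Discrete Applied Mathematics*, 75(1):27–37, 1997.

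[Gerke et al., 2024] S. Gerke, G. Gutin, S.-H. Hwang, and P. R. Neary. Public goods in networks with constraints on sharing. *Journal of Economic Theory*, 2024. arXiv:1905.01693.

[Hirshleifer, 1983] J. Hirshleifer. From weakest-link to best-shot: The voluntary provision of public goods. *Public Choice*, 41(3):371–386, 1983.

[Rosenkrantz et al., 1977] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6(3):563–581, 1977.

[Shin et al., 2017] K. Shin, E. Lee, D. Eswaran, and A. D. Procaccia. Why you should charge your friends for borrowing your stuff. In *Proceedings of the 26th International Joint Conference on Artificial Intelligence (IJCAI)*, pages 395–401, 2017. arXiv:1705.07343.

## A Proof of Theorem 2

We follow the outline of Shin et al., with Claim 2 in place of their ball packing.

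*Proof.* In an SGG, the only profitable deviations are to buy when no owner is within distance $k$, and to stop buying when another owner is. The NEs therefore correspond to the sets that are both $k$-independent and $k$-dominating. Any maximal $k$-independent set is one.

For the upper bounds, note that $\mathcal G$ has at most $\gamma$ components. Claim 2, applied to a spanning tree of each, shows that a $k$-independent set has at most $\gamma\max(1,2n/k)$ members. This bounds the number of owners in an NE of the SGG, and the number of isolated owners in an NE of the SGG-AC. In the latter, all other owners are rich, so there are at most $n/(\xi+1)$ of them. Dividing by $\gamma\ge1$ gives both upper bounds.

For the lower bounds, we may assume $n\ge2$. Take $H_m$ with $m=\lfloor(n-2)/(2k)\rfloor$, and attach leaves to one center until there are $n$ nodes. We still have $\gamma\le2$. In an NE of the SGG the centers are not both owners, so the count of arms in the proof of Theorem 1 gives

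$$\mathsf{PoA}\ge\mathsf{PoS}\ge\frac{m+1}{2}\ge\frac{n-1}{4k}.$$

The owners in such an NE are all isolated. By Claim 1, they are also the owners in an NE of the SGG-AC, so the same lower bound holds for its $\mathsf{PoA}$.

Finally, if $n>\xi$, split the complete graph on $n$ nodes into $\lfloor n/(\xi+1)\rfloor$ groups of at least $\xi+1$ nodes. In each group, let one node buy and the others rent from it. All owners are rich and $\gamma=1$, so $\mathsf{PoA}\ge\lfloor n/(\xi+1)\rfloor\ge n/(4\xi)$ in the SGG-AC. If $n\le\xi$, this last bound follows from $\mathsf{PoA}\ge1$. ∎
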